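# Six statistics suffice, up to logarithms, for polynomial-time testing of cross-sectional independence in long panels, if partite planted clique is hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of cross-sectional independence often combine a sum based and a max based statistic, in the hope of having power whatever form the dependence takes. We determine which statistics such a combination needs. The setting is a heterogeneous panel regression with $N=O(T)$ units, $T$ periods, a separable error covariance and short-memory serial correlation. The cross-sectional correlation matrix $U$ is arbitrary. Let $\kappa$ be the largest of six elementary seminorms of $\sqrt T(U-I)$. For sub-Gaussian errors, one test built from six statistics is consistent whenever $\kappa/\log N\to\infty$. Our main theorem is a polynomial-time reduction from the $k$-partite planted clique problem to the Gaussian panel with randomly labelled units and *any prescribed* $U$ satisfying $\kappa\log^{5/2}N\to0$. If that clique problem is hard and $T$ is polynomial in $N$, then no polynomial-time test has nontrivial power against this alternative, even if it knows $U$ up to the labels. Under these conditions, one test is optimal within logarithmic factors for each correlation matrix separately. For nonnegative correlations three statistics suffice: the sum, the maximum and the largest row sum. Without any conjecture, we also locate the Gaussian detection boundary of each $U$ under unrestricted computation, within a factor $\sqrt{\log N}$.

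## 1 Introduction

This paper asks which forms of cross-sectional dependence can be detected in a large panel. Many inference procedures for panel data treat the units as independent, and this assumption is routinely checked by a test on the residuals. Dependence may come from common factors, neighbours, small groups or a few influential units. The analyst seldom knows which, so a useful test must have power against all of them.

The classical tests are sum based. Breusch and Pagan (1980) add the squared residual correlations, and Pesaran (2015) adds the correlations themselves. Baltagi, Kao and Peng (2016) and Hounyo, Kao and Kim (2026) adapt such tests to serial correlation. Max based tests target sparse alternatives (Chen and Liu, 2018), and Feng et al. (2022) combine the two types. Wang, Liu, Feng and Ma (2023), whose paper is our starting point, allow serial correlation and merge a sum and a maximum by Fisher's method. Later proposals add further statistics for intermediate levels of sparsity (Zhao and Ma, 2026; Zhao, Wang and Feng, 2026).

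This literature does not say when a combination is complete. Minimax theorems, such as those of Cai and Ma (2013) and Chen and Liu (2018), concern the hardest member of a chosen class of alternatives. They leave open whether another test does far better against the correlation matrix actually present. In sufficiently high dimension, every test can be improved against some alternative (Kock and Preinerstorfer, 2019), so the competitors must be restricted. We impose two restrictions: a competitor runs in polynomial time, and it does not know which unit plays which role. It may know everything else. Is there one test that keeps up with all such competitors, for every correlation matrix?

Two lines of work bear on this question. Reductions from planted clique give conditional lower bounds against all polynomial-time tests, but for particular structures such as sparse spikes and submatrices (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018; Brennan and Bresler, 2020). Arbitrary shapes have been studied for unweighted subgraphs planted in a random graph. There, Yu, Zadik and Zhang (2024) show that star counts are optimal among polynomials of constant degree. Elimelech and Huleihel (2025) describe the statistical and low-degree limits in the dense regime by the edge count, maximum degree and maximum subgraph density. These are the closest results to ours. Their computational bounds concern polynomials, and such bounds need not extend to other efficient tests (Chen and Li, 2026). We know of no earlier reduction that reaches an arbitrary prescribed shape at its detection boundary.

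We answer the question for panels with a separable error covariance and $N=O(T)$. There are three contributions.

1. We define a quantity $\kappa$ from six seminorms of the correlation matrix. For sub-Gaussian errors with unknown short-memory serial correlation, we give a test that is consistent once $\kappa$ exceeds a logarithmic level (Theorem 2.1). Three of its six components use row totals.

2. The main result reduces $k$-partite planted clique to *every* Gaussian alternative with $\kappa\log^{5/2}N\to0$ (Theorem 2.2). The alternative may have any support, signs and rank. If the clique problem is hard and $T$ is polynomial in $N$, the six statistics therefore miss nothing that a polynomial-time test can find, up to logarithmic factors in the size of the correlations.

3. For Gaussian errors and tests of unlimited cost, two more seminorms give the boundary within a factor $\sqrt{\log N}$ (Theorem 2.3). Consequently, the near-optimality of our test needs no conjecture for planar networks, finitely many dominant units or evenly spread dependence.

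Section 2 presents the test and the theorems. Section 3 gives examples, including one where Fisher's sum–max test loses a factor of nearly $\sqrt N$. Section 4 concludes. All proofs are in the Supplementary Material.

**Notations.** Write $[n]=\{1,\dots,n\}$. The vector of ones is $\mathbf 1$, and $e_i$ is a coordinate vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Put $\langle M,G\rangle=\operatorname{tr}(M'G)$, and let $\|M\|_4=\|MM'\|_F^{1/2}$ be the Schatten 4-norm. The matrix $M^\circ$ is $M$ with its diagonal set to zero. For a permutation $\pi$, put $(M^\pi)_{ij}=M_{\pi(i)\pi(j)}$. For a set $S$, $M_{S\cdot}$ keeps the rows in $S$, and $M_{SS}$ keeps the rows and columns in $S$. We pad submatrices with zeros when convenient. The positive constants $c,C$ depend only on those in the assumptions.

## 2 The proposed test and its optimality

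### 2.1 Problem description

The data follow
$$y_{it}=x_{it}'\beta_i+\epsilon_{it},\qquad i\in[N],\ t\in[T],$$
with $x_{it},\beta_i\in\mathbb R^p$. Let $E=(\epsilon_{it})$.

**Assumption 1.** $E=U^{1/2}Z\Gamma$, where $U$ is any $N\times N$ correlation matrix and $\Gamma$ is $T\times T$. The entries of $Z$ are iid with mean zero, variance one and bounded sub-Gaussian norm.

**Assumption 2.** The number $p$ is fixed. The regressors are nonrandom, or are independent of $Z$ and conditioned upon.

**Assumption 3.** (i) The singular values of $\Gamma$ lie in $[C^{-1},C]$. (ii) $|\Gamma_{st}|\le C(1+|s-t|)^{-2}$.

**Assumption 4.** $N\to\infty$ and $N\le\gamma T$ for a constant $\gamma$.

The null hypothesis of cross-sectional independence is $H_0:U=I$. This is the separable model of Wang et al. (2023), with their sparsity and eigenvalue conditions on $U$ removed. Assumption 3(ii) replaces their sparsity condition on the serial covariance $\Gamma'\Gamma$. It holds in their AR(1) and ARMA(1,1) designs. Throughout,
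$$\Delta=U-I,\qquad A=\sqrt T\,\Delta .$$

### 2.2 Related works

Let $\hat\rho_{ij}$ be the correlation of the least squares residuals of units $i$ and $j$. The standard statistics are
$$S_N=\sqrt{\tfrac{2}{N(N-1)}}\sum_{i<j}\hat\rho_{ij},\qquad L_N=\max_{i<j}\hat\rho_{ij}^2,\qquad \mathrm{LM}=T\sum_{i<j}\hat\rho_{ij}^2 .$$
Wang et al. (2023) form p-values $P_S,P_L$ from the first two. Under their assumptions, they obtain a $\chi^2_4$ null limit for $T_C=-2\log P_S-2\log P_L$.

Each of $S_N$, $L_N$ and LM depends only on the unordered list of correlations. None records which correlations share a unit. The following test uses that information.

### 2.3 A test based on six statistics

For a symmetric $N\times N$ matrix $M$, define
$$
\begin{aligned}
\kappa_1(M)&=\frac{|\mathbf 1'M\mathbf 1|}{N},&
\kappa_2(M)&=\frac{\|M\mathbf 1\|_\infty}{N^{1/2}},&
\kappa_3(M)&=\max_{i,j}|M_{ij}|,\\
\kappa_4(M)&=\frac{\|M\|_F}{N^{1/2}},&
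\kappa_5(M)&=\frac{\|M\mathbf 1\|}{N^{3/4}},&
\kappa_6(M)&=\frac{\max_i\|Me_i\|}{N^{1/4}},
\end{aligned}
$$
and put $\kappa(M)=\max_{1\le j\le6}\kappa_j(M)$. Each index of $M$ can be aggregated by a sum, a sum of squares or a maximum. The six seminorms correspond to the six unordered pairs of these operations. The statistics $S_N$, $L_N$ and LM correspond to $\kappa_1$, $\kappa_3$ and $\kappa_4$.

Let period set 0 be $[T]$. Let sets 1 and 2 be the first and last $\lfloor T/3\rfloor$ periods, and let $T_r$ be the size of set $r$. Let $\hat\epsilon_i^{(r)}$ be the least squares residual vector of unit $i$, computed from set $r$ alone. Define matrices $Y_r$ with zero diagonal, and a scale estimate, by
$$(Y_r)_{ij}=\frac{\hat\epsilon_i^{(r)\prime}\hat\epsilon_j^{(r)}}{\sqrt{T_r}}\quad(i\ne j),\qquad \hat\sigma^2=\frac1{NT}\sum_i\|\hat\epsilon_i^{(0)}\|^2 .$$
The six statistics are
$$
\begin{aligned}
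J_1&=\frac{\kappa_1(Y_0)}{\hat\sigma^2},&
J_2&=\frac{\kappa_2(Y_0)}{\hat\sigma^2},&
J_3&=\frac{\kappa_3(Y_0)}{\hat\sigma^2},\\
J_4&=\frac{\operatorname{tr}(Y_1Y_2)}{N\hat\sigma^4},&
J_5&=\frac{\mathbf 1'Y_1Y_2\mathbf 1}{N^{3/2}\hat\sigma^4},&
J_6&=\frac{\max_i(Y_1Y_2)_{ii}}{N^{1/2}\hat\sigma^4}.
\end{aligned}
$$
We reject when $J=\max_jJ_j$ exceeds a threshold $b_N$, for example $b_N=\log N$. The test takes $O(N^2T)$ operations and needs no estimate of $\Gamma$.

**Theorem 2.1.** *Let Assumptions 1–4 hold, and let $b_N/\sqrt{\log N}\to\infty$.*

*(i) Under $H_0$, $\mathbb P(J>b_N)\to0$.*

*(ii) If $\kappa(A)/b_N\to\infty$, then $\mathbb P(J>b_N)\to1$.*

*(iii) If $U$ has nonnegative entries, then $\kappa(A)=\max_{1\le j\le3}\kappa_j(A)$. For such $U$, parts (i) and (ii) also hold for $\max(J_1,J_2,J_3)$, and Assumption 3(ii) is then unnecessary.*

Following the power enhancement principle of Fan, Liao and Yao (2015), one may use $T_C+J\,1\{J>b_N\}$. By part (i), it keeps the null limit of $T_C$. It rejects whenever $T_C$ does, and it also has the consistency in part (ii).

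### 2.4 Optimality among polynomial-time tests

For the lower bounds, let $Z$ be Gaussian, and fix $\Gamma$, the regressors and the slopes. Let $\mathbb P_U$ be the law of the panel, and set
$$\bar{\mathbb P}_U=\frac1{N!}\sum_\pi\mathbb P_{U^\pi}.$$
Power under $\bar{\mathbb P}_U$ is power averaged over the labellings of the units. It equals power under $\mathbb P_U$ if, for instance, the regressors are common to all units and the test is a symmetric function of the residual series. The quantity $\kappa(A)$ does not depend on the labelling.

Let $\mathbb G_0$ be the law of the random graph on $[k]\times[m]$ whose edges appear independently with probability $1/2$. To obtain $\mathbb G_1$, choose one vertex uniformly from each part $\{a\}\times[m]$, and join all $k$ chosen vertices. We use the $k$-partite planted clique conjecture of Brennan and Bresler (2020) in the following form.

**Conjecture PC.** *If $k\to\infty$ and $m/k\to\infty$, then for every sequence of randomized polynomial-time algorithms, the acceptance probabilities under $\mathbb G_1$ and $\mathbb G_0$ differ by $o(1)$.*

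The condition says that the clique size is of smaller order than the square root of the number of vertices. Algorithms may use polynomially many precomputed constants. As is customary for reductions to continuous models, elementary real operations and normal or uniform draws each count as one step.

The next theorem is the main result. It does not assume the conjecture.

**Theorem 2.2.** *There are constants $c,C,N_0$, depending only on $\gamma$, with the following property. Let $N_0\le N\le\gamma T$, $k=\lceil\sqrt N\rceil$ and $k\le m\le k^2$. Let $U$ be any correlation matrix such that*
$$\kappa(A)\le\frac{c\,k}{m\log^{5/2}N}.\tag{2.1}$$
*Then there is a randomized map $\Phi$ from graphs to panels, computable in time polynomial in $N$ and $T$, for which*
$$d_{\rm TV}\{\Phi(\mathbb G_0),\mathbb P_I\}+d_{\rm TV}\{\Phi(\mathbb G_1),\bar{\mathbb P}_U\}\le C\sqrt{k/m}.$$

**Corollary 2.1.** *Assume Conjecture PC, Assumptions 1–4 with Gaussian errors, and $T\le N^{C}$.*

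*(i) If $\kappa(A)\log^{5/2}N\to0$, then every polynomial-time test satisfies*
$$\bar{\mathbb P}_U(\text{reject})-\mathbb P_I(\text{reject})\to0 .$$
*The test may depend on $U$, $\Gamma$, the regressors and the slopes.*

*(ii) If $\mathbb P_U(J>\log N)$ stays bounded away from one, then the conclusion of (i) holds for the correlation matrix $I+(U-I)/\log^4N$.*

If the conjecture is assumed only when $m\ge k^{1+\delta}$ for a fixed, arbitrary $\delta>0$, part (i) still holds whenever $\kappa(A)\le N^{-\varepsilon}$ for some $\varepsilon>0$.

The reduction divides the units into about $\sqrt N$ groups and arranges each group on a circle. The hidden vertex in part $a$ determines a rotation of group $a$. Convolving the graph with the target matrix then turns the clique into a relabelled copy of the target. The convolution amplifies noise by its largest Fourier coefficient. For a random arrangement of the units, the six seminorms control this coefficient. A final step converts the resulting mean shift into a correlation matrix.

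Part (i) also bears on the reason for testing independence. Since the algorithm may know the slopes, it may report whether a given confidence interval covers its target. Under the conditions of part (i), every polynomial-time confidence procedure therefore has asymptotically the same coverage, averaged over labellings, as under independence.

### 2.5 The boundary without computational restrictions

Define, with maxima over nonempty $S\subset[N]$,
$$\kappa_7(M)=\max_S\frac{\|M_{SS}\|_F}{|S|^{1/2}},\qquad 
\kappa_8(M)=\max_S\frac{\|M_{S\cdot}\|_4}{(N|S|)^{1/4}},\qquad 
\kappa^*(M)=\max_{1\le j\le8}\kappa_j(M).$$
The first is a weighted form of maximum subgraph density. The second is the square root of $\kappa_7(M^2/\sqrt N)$. Note that $\kappa_3,\kappa_4\le\kappa_7$ and $\kappa_6\le\kappa_8$.

**Theorem 2.3.** *(i) For Gaussian errors, $4\le N\le\gamma T$ and every correlation matrix $U$,*
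$$d_{\rm TV}(\mathbb P_I,\bar{\mathbb P}_U)\le C\kappa^*(A).$$

*(ii) Under Assumptions 1–4, suppose that $\kappa^*(A)/\sqrt{\log N}\to\infty$. Then there is a test, depending on $U$ only up to relabelling, whose size tends to zero and whose power tends to one for every labelling.*

**Corollary 2.2.** *Suppose that, for a constant $d\ge1$, either (a) every subgraph of the graph of nonzero correlations has a vertex of degree at most $d$, or (b) $\max_i\|Ae_i\|\le d\|A\|_F/\sqrt N$. Then $\kappa^*(A)\le2d\,\kappa(A)$. Hence, under the conditions of Theorem 2.3(i), no test has nontrivial power against $\bar{\mathbb P}_U$ when $\kappa(A)\to0$.*

Condition (a) covers planar networks, bounded degrees and a bounded number of dominant units. Condition (b) says that no unit is much more strongly correlated with the rest than the average unit.

## 3 Examples

**None of the six seminorms can be dropped.** Let $N$ be even, and let $s\in\{-1,1\}^N$ satisfy $\mathbf 1's=0$. Take $A=a(uv'+vu')^\circ$ with $a>0$. Direct calculation gives the following orders.

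| $(u,v)$ | Dependence | Leading seminorm | Largest other seminorm |
|---|---|---|---|
| $(\mathbf 1,\mathbf 1)$ | equicorrelation | $\kappa_1\asymp aN$ | $aN^{3/4}$ |
| $(e_1,\mathbf 1)$ | one dominant unit | $\kappa_2\asymp aN^{1/2}$ | $aN^{1/4}$ |
| $(e_1,e_2)$ | one pair | $\kappa_3\asymp a$ | $aN^{-1/4}$ |
| $(s,s)$ | a factor with mixed signs | $\kappa_4\asymp aN^{1/2}$ | $aN^{1/4}$ |
| $(s,\mathbf 1)$ | positive in one half, negative in the other | $\kappa_5\asymp aN^{3/4}$ | $aN^{1/2}$ |
| $(e_1,s)$ | a dominant unit with mixed signs | $\kappa_6\asymp aN^{1/4}$ | $a$ |

Choose $a$ so that the leading seminorm is $N^{1/8}$. Then $U$ is a correlation matrix for large $N$, and the other five seminorms are $O(N^{-1/8})$. Yet the alternative is detectable by Theorem 2.1.

**Fisher's sum–max test misses a dominant unit.**

**Proposition 3.1.** *Let the errors be Gaussian, with $\Gamma=I$, no regressors and $N/T\to\gamma\in(0,\infty)$. Compute $T_C$ with the true normalizations $\sqrt TS_N$ and $TL_N$. Let $U_{1j}=U_{j1}=a/\sqrt T$ for $j\ge2$, with all other correlations zero and $a\to0$. Then $T_C$ has the same limit law as under $H_0$.*

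In contrast, $J_2$ with threshold $\log N$ detects this alternative as soon as $a\sqrt N/\log N\to\infty$.

**A correlated group.** Let $n\ge2$ units have pairwise correlation $a/\sqrt T>0$. This resembles the design behind the power curves of Wang et al. (2023). Here
$$\kappa(A)\asymp a\max(1,n^2/N),\qquad \kappa^*(A)\asymp a\max(\sqrt n,n^2/N).$$
The two boundaries differ by a power of $N$ when $n=N^\theta$ with $0<\theta<2/3$. This matches the gap known for submatrix detection (Ma and Wu, 2015). It shows that the restriction to polynomial time in Corollary 2.1 is necessary.

## 4 Conclusion

For separable panels with $N=O(T)$ and short-memory serial correlation, six statistics detect every correlation matrix whose $\kappa$ exceeds a logarithmic level. For Gaussian errors and $T$ polynomial in $N$, detection with unknown labels below the level $\log^{-5/2}N$ is at least as hard as $k$-partite planted clique. Under that conjecture, adding further polynomial-time statistics can improve the detection boundary only by logarithmic factors.

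The results have limits. The partite conjecture is formally stronger than the ordinary planted clique conjecture, and we have no reduction from the latter. We have not optimized the logarithms or studied finite-sample calibration. Panels with $N/T\to\infty$ and nonseparable dependence are not covered.

# Supplementary Material

Section S.1 states four lemmas and proves the results of the paper. Section S.2 proves the lemmas. For matrices with a nonzero diagonal we also use $\kappa_0(M)=N^{-1/2}\sum_i|M_{ii}|$. We repeatedly use
$$\|\Delta\|\le\|\Delta\|_F\le\sqrt\gamma\,\kappa_4(A).\tag{S.1}$$

## S.1 Proofs of the theorems

### S.1.1 Proof of Theorem 2.1

For a nonrandom matrix $G$ with $\|G\|_F=1$, put
$$\ell(G)=\langle G,Y_0\rangle,\qquad Q(G)=\langle G,Y_1Y_2\rangle/\sqrt N .$$
Let $\omega=1+\kappa_4(A)$.

**Lemma S.1.** *Under Assumptions 1–4, $c\le\hat\sigma^2\le C$ with probability tending to one, and the following hold.*

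*(a) Let $\mathcal G$ be a finite family of such matrices with $\|G\|\le\lambda$, and let $x=1+\log|\mathcal G|$. Under $H_0$,*
$$\max_{G\in\mathcal G}\{|\ell(G)|+|Q(G)|\}=O_P(\sqrt x+\lambda x/\sqrt T).$$

*(b) There are numbers $\tau,\tau'\in[c,C]$ such that, for every $U$,*
$$\ell(G)=\tau\langle G,A\rangle+O_P(\omega),\qquad Q(G)=\tau'\langle G,A^2\rangle/\sqrt N+O_P(\omega^2).$$
*The first remainder is $O_P(1)$ for $G=e_ie_j'$. The second is $O_P(\omega+\omega^2/\sqrt N)$ for $G=I/\sqrt N$.*

*The statements about $\hat\sigma^2$ and $\ell$ do not use Assumption 3(ii).*

Apart from powers of $\hat\sigma$, the statistics $J_1,J_2,J_3$ are the maxima of $|\ell(G)|$ over $G=\mathbf 1\mathbf 1'/N$, $e_i\mathbf 1'/\sqrt N$ and $e_ie_j'$, respectively. The corresponding maxima of $|\langle G,A\rangle|$ are $\kappa_1,\kappa_2,\kappa_3$, evaluated at $A$. Likewise, $J_4,J_5,J_6$ are the maxima of $Q(G)$ over $I/\sqrt N$, $\mathbf 1\mathbf 1'/N$ and $e_ie_i'$. The corresponding maxima of $\langle G,A^2\rangle/\sqrt N$ are $\kappa_4^2,\kappa_5^2,\kappa_6^2$.

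There are $O(N^2)$ such matrices. Lemma S.1(a) gives $J=O_P(\sqrt{\log N})$ under $H_0$, which proves (i).

For (ii), pass to a subsequence on which either $\kappa_4/b_N\to\infty$ or $\kappa_4=O(b_N)$. In the first case, $J_4\ge c\kappa_4^2$ with probability tending to one. In the second case, $\omega=o(\kappa)$. Apply Lemma S.1(b) to a matrix $G$ that attains $\kappa$. Its statistic is at least $c\kappa$ or $c\kappa^2$ with probability tending to one.

For (iii), nonnegativity gives
$$\kappa_4^2\le\kappa_1\kappa_3,\qquad\kappa_5^2\le\kappa_1\kappa_2,\qquad\kappa_6^2\le\kappa_2\kappa_3 .$$
If $\kappa_3/b_N\to\infty$, then $J_3$ rejects. If $\kappa_3=O(b_N)$, then $\omega\le1+\sqrt{\kappa\kappa_3}=o(\kappa)$, and the preceding argument applies using $\ell$ alone. ∎

### S.1.2 Proof of Theorem 2.2

**Lemma S.2.** *If $H$ is symmetric with $\|H\|\le1$, then $K=AHA/\sqrt N$ satisfies $\kappa_0(K),\kappa(K)\le\kappa(A)^2$ and $\kappa^*(K)\le\kappa^*(A)^2$.*

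Split $[N]$ into $k=\lceil\sqrt N\rceil$ groups whose sizes $n_a$ differ by at most one. For large $N$, $k/2\le n_a\le k$. Index the units by pairs $(a,s)$, where $s$ is an integer modulo $n_a$. Define
$$F(M)=\max_{a,b}\ \max_{j,l\in\mathbb Z}\Big|\sum_{s,t}M_{(a,s),(b,t)}\exp\{2\pi\mathrm i(js/n_a+lt/n_b)\}\Big| .$$

**Lemma S.3.** *For symmetric $M$ and a uniform random permutation $\sigma$, with probability $1-O(1/N)$,*
$$F(M^\sigma)\le C\{\kappa(M)+\kappa_0(M)\}\log^2N .$$

*The target matrix.* By (2.1) and (S.1), we may assume $\kappa(A)\le1$ and $\|\Delta\|\le1/2$. Put
$$\eta=\frac1{2(\sqrt N+\sqrt T)},\qquad M=\eta^{-1}\{(I+2\Delta)^{1/2}-I\}.$$
Then
$$(I+\eta M)^2+I=2U.\tag{S.2}$$
The identity $\sqrt{1+2x}-1=x-2x^2/(1+\sqrt{1+2x})^2$ gives $\eta M=\Delta-2\Delta H\Delta$, with $H$ symmetric and $\|H\|\le1$. Since $\eta^{-1}\le C\sqrt T$, Lemma S.2 gives $\kappa(M)+\kappa_0(M)\le C\kappa(A)$.

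Relabelling $U$ relabels $M$ and leaves $\bar{\mathbb P}_U$ unchanged. By Lemma S.3, we may therefore assume
$$F(M)\le C\kappa(A)\log^2N.\tag{S.3}$$

The map $\Phi$ has four steps. The first two are versions of known devices: diagonal planting (Brennan, Bresler and Huleihel, 2019) and Gaussianization (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018). Step 3 follows the scheme of Brennan and Bresler (2020), which applies a linear contraction and then restores white noise. The new element is the contraction. Step 4 modifies the random rotation of Brennan, Bresler and Huleihel (2018) so that the covariance changes to first order, in either direction.

*Step 1: supply the diagonal.* Give each part $4m$ positions. Mark each position independently with probability $1/2$. Place the $m$ original vertices of the part at distinct, uniformly chosen marked positions. Form a symmetric binary matrix indexed by $[k]\times[4m]$ as follows. Its diagonal records the marks, its entries between original vertices are copied from the graph, and its other entries are fresh fair bits. Some part has fewer than $m$ marks with probability at most $ke^{-m/2}$. On this and later failure events, output an arbitrary panel.

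Under $\mathbb G_0$, up to this error, the entries on and above the diagonal are independent fair bits.

Under $\mathbb G_1$, compare with the following ideal law. Choose $u_a\in[4m]$ independently and uniformly. Set all entries among the positions $(a,u_a)$ to one, including the diagonal entries, and let the rest be fair bits. Under both laws, given the marks and outside the failure event, $u_a$ is uniform among the marked positions. The off-diagonal entries also have the same conditional law.

Under the ideal law, the marks of one part have density $\xi/(2m)$ relative to fair bits, where $\xi$ is their number. The chi-squared divergence is $\operatorname{var}(\xi)/(2m)^2=1/(4m)$. The Kullback–Leibler divergence over all parts is thus at most $k/(4m)$. By Pinsker's inequality, the total variation error is at most $\sqrt{k/(8m)}+ke^{-m/2}$.

*Step 2: pass to Gaussian entries.* Put $\theta=3\sqrt{\log N}$ and $\mu=1/(2\theta)$. Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned on $(-\infty,\theta]$. The discarded tail has mass at most $2N^{-4}$, and $\varphi(x-\mu)\le e^{1/2}\varphi(x)$ for $x\le\theta$. Hence $f_1\le2\varphi$, and $f_0=2\varphi-f_1$ is a density.

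Replace each bit $b$ on or above the diagonal by a draw from $f_b$, and symmetrize. Rejection sampling from $\varphi$ succeeds with probability $1/2$ per trial, and we allow $N$ trials per entry. A fair bit becomes standard normal, while a planted one becomes nearly $\mathcal N(\mu,1)$.

With additional total variation error $O(1/N)$, we now have
$$X=W\quad\text{under }\mathbb G_0,\qquad X=\mu zz'+W\quad\text{under }\mathbb G_1 .$$
Here $z$ is the indicator vector of $\{(a,u_a):a\in[k]\}$. The symmetric matrix $W$ is independent of $z$ and has iid standard normal entries on and above its diagonal.

*Step 3: turn the clique into $M$.* Define a linear map into $N\times N$ matrices by
$$\mathcal L(X)_{(a,s),(b,t)}=\sum_{u,v=1}^{4m}X_{(a,u),(b,v)}\,M_{(a,s-u),(b,t-v)} .$$
Then
$$\mathcal L(zz')_{(a,s),(b,t)}=M_{(a,s-u_a),(b,t-u_b)},$$
including when $a=b$. Thus $\mathcal L(zz')=M^\sigma$ for the permutation $\sigma(a,s)=(a,s-u_a)$.

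The map acts separately on the blocks $(a,b)$. It first adds the entries whose indices agree modulo $(n_a,n_b)$. As an operator for the Frobenius norm, this has norm at most $(\lceil4m/n_a\rceil\lceil4m/n_b\rceil)^{1/2}\le Cm/k$. It then takes a cyclic convolution with the corresponding block of $M$, which has norm at most $F(M)$ by Parseval's identity. So (S.3) and (2.1), with $c$ small, give
$$\|\mathcal L\|\le C(m/k)\,\kappa(A)\log^2N\le\mu/2 .$$

The matrix $W$ is the image of a standard Gaussian vector under a map of norm $\sqrt2$. Hence $\mathcal L(W)/\mu$, viewed in $\mathbb R^{N^2}$, is centred Gaussian with a known covariance $\Xi\preceq I/2$. Add independent $\mathcal N(0,I-\Xi)$ noise to $\mathcal L(X)/\mu$. The result is
$$\tilde X=G\quad\text{under }\mathbb G_0,\qquad \tilde X=M^\sigma+G\quad\text{under }\mathbb G_1,$$
where $G$ has $N^2$ iid standard normal entries and is independent of $\sigma$.

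*Step 4: turn the mean into a covariance.* Draw an independent standard Gaussian $N\times T$ matrix $Z_0$. The standard bound $\mathbb P(\|Z_0\|>\sqrt N+\sqrt T+t)\le e^{-t^2/2}$ shows that $\eta\|Z_0\|<1$ except with probability at most $e^{-N/2}$. On this event, draw $W_0$ with independent rows $\mathcal N(0,I_T-\eta^2Z_0'Z_0)$, and set
$$E_0=(Z_0+\eta\tilde XZ_0+W_0)/\sqrt2 .$$

Given $Z_0$ and $\sigma$, the rows of $\eta GZ_0+W_0$ are independent $\mathcal N(0,I_T)$. Under $\mathbb G_1$, up to the failure probability, $E_0$ is therefore distributed as
$$\{(I+\eta M^\sigma)Z_0+Z_1\}/\sqrt2,$$
where $Z_1$ is an independent copy of $Z_0$. By (S.2), its columns are iid $\mathcal N(0,U^\sigma)$ given $\sigma$. Under $\mathbb G_0$ they are iid $\mathcal N(0,I)$.

Finally, permute the rows uniformly at random, multiply on the right by $\Gamma$, and add the means $x_{it}'\beta_i$. This gives $\mathbb P_I$ or $\bar{\mathbb P}_U$. The errors sum to at most $C\sqrt{k/m}$, because $k\le m\le k^2$. Each step takes polynomial time, with the two auxiliary Gaussian laws sampled by Cholesky factorization. ∎

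### S.1.3 Proof of Corollary 2.1

Put $r=\min[k,\{\kappa(A)\log^{5/2}N\}^{-1/2}]$ and $m=\lceil kr\rceil$. Then $m/k\to\infty$, $m\le k^2$, and (2.1) holds eventually. Composing a test that violates (i) with $\Phi$ would contradict Conjecture PC. For the version under the weaker conjecture, take $m=\lceil k^{1+\varepsilon}\rceil$, assuming $\varepsilon<1$ without loss.

In (ii), Theorem 2.1 forces $\kappa(A)=O(\log N)$. Dividing $U-I$ by $\log^4N$ gives $\kappa=O(\log^{-3}N)$, so (i) applies. ∎

### S.1.4 Proof of Theorem 2.3

The lower bound rests on an inequality for a double-indexed permutation statistic. See Zou et al. (2026) for other inequalities for such statistics.

**Lemma S.4.** *Let $N\ge4$ and let $M$ be symmetric. Let $\nu$ be a law on permutations whose Kullback–Leibler divergence from the uniform law is $h$. Then*
$$\mathbb E_\nu\langle M,M^\pi\rangle\le C\max\{\kappa^*(M),\kappa_0(M)\}^2(1+h).$$

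(i) We may assume that $\kappa^*=\kappa^*(A)$ is smaller than a suitable constant, so that $\|\Delta\|\le1/2$. By data processing, we may take $\Gamma=I$ and zero means. Gaussian integration gives, for uniform $\pi$,
$$1+\chi^2(\bar{\mathbb P}_U,\mathbb P_I)=\mathbb E\det(I-\Delta\Delta^\pi)^{-T/2}.$$
The logarithmic series gives $-\log\det(I-X)\le\operatorname{tr}X+\|X\|_F^2$ when $\|X\|\le1/2$. With $K=A^2/\sqrt N$, we have $T\|\Delta\Delta^\pi\|_F^2=(N/T)\langle K,K^\pi\rangle$. Hence $1+\chi^2\le\mathbb Ee^{V}$, where
$$V=\tfrac12\langle A,A^\pi\rangle+\tfrac\gamma2\langle K,K^\pi\rangle .$$

Lemmas S.2 and S.4 give $\mathbb E_\nu V\le C\kappa^{*2}(1+h)$. When $C\kappa^{*2}\le1$, the Gibbs variational formula yields
$$\log\mathbb Ee^V=\sup_\nu(\mathbb E_\nu V-h)\le C\kappa^{*2}.$$
Now use $d_{\rm TV}\le\sqrt{\chi^2}/2$.

(ii) Put $\rho=\kappa^*/\sqrt{\log N}\to\infty$. If $\kappa_4\ge\sqrt\rho$, reject when $Q(I/\sqrt N)>\kappa_4$. This works by Lemma S.1. If $\kappa^*=\kappa$, use Theorem 2.1 with $b_N=\sqrt{\rho\log N}$.

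Otherwise $\omega\le1+\sqrt\rho$, and a set $S$ attains $\kappa^*$ in $\kappa_7$ or $\kappa_8$. A matrix supported on $S\times S$ has at most $N^{|S|}$ relabellings, so $x\le2|S|\log N$ in Lemma S.1(a).

If $\kappa^*=\kappa_7$, take $G=A_{SS}/\|A_{SS}\|_F$. Then $\|G\|\le\kappa_4\sqrt N/(\kappa^*\sqrt{|S|})$, so $\max_\pi\ell(G^\pi)=O_P(\sqrt{|S|\log N})$ under $H_0$. Under the alternative, the correct relabelling gives $\tau\rho\sqrt{|S|\log N}+O_P(\sqrt\rho)$. Use the threshold $\sqrt{\rho|S|\log N}$.

If $\kappa^*=\kappa_8$, take $G=(A^2)_{SS}/\|(A^2)_{SS}\|_F$. Since $|S|\le\gamma T$, we have $\max_\pi Q(G^\pi)=O_P(\sqrt{|S|}\log N)$ under $H_0$. Under the alternative, the correct relabelling gives $\tau'\rho^2\sqrt{|S|}\log N+O_P(\rho)$. Use the threshold $\rho\sqrt{|S|}\log N$. ∎

### S.1.5 Proof of Corollary 2.2

Under (a), remove vertices of degree at most $d$ one at a time. This writes $A=L+L'$, where $L$ and $L'$ have disjoint supports and each row of $L$ has at most $d$ nonzero entries. Every set $S$ spans at most $d|S|$ edges, so $\kappa_7\le\sqrt{2d}\,\kappa_3$. By Cauchy–Schwarz, $\|L\|^2\le d\max_i\|Ae_i\|^2$. Thus $\kappa_8\le\|A\|/N^{1/4}\le2\sqrt d\,\kappa_6$.

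Under (b), $\|A_{S\cdot}\|_F\le d\kappa_4\sqrt{|S|}$, so $\kappa_7,\kappa_8\le d\kappa_4$. ∎

### S.1.6 Proof of Proposition 3.1

Let $z_1,\dots,z_N$ be the rows of a null panel, and put $\rho=a/\sqrt T$. The alternative is obtained by replacing $z_1$ with
$$\tilde z_1=\{1-(N-1)\rho^2\}^{1/2}z_1+\rho\sum_{j\ge2}z_j .$$
Since $\mathbb E\|\tilde z_1-z_1\|^2\le2Na^2$, the normalized first row moves by $O_P(|a|\sqrt{N/T})$. The sum of the other normalized rows has norm $O_P(\sqrt N)$. So $\sqrt TS_N$ changes by $O_P(|a|)=o_P(1)$.

Next, $\tilde z_1'z_j/\|z_j\|=\rho\|z_j\|+\sqrt{1-\rho^2}\,g_j$, where $g_j$ is standard normal. A union bound gives $\max_{j\ge2}T\hat\rho_{1j}^2<3\log N$ with probability tending to one, in both panels. The maximum of $T\hat\rho_{ij}^2$ over the remaining pairs is common to both panels and equals $\{4+o_P(1)\}\log N$ (Jiang, 2004). Hence the two values of $L_N$ agree with probability tending to one, and $T_C$ changes by $o_P(1)$. ∎

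## S.2 Proofs of the lemmas

### S.2.1 Proof of Lemma S.1

Let $z$ stack the rows of $Z$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for every fixed matrix $B$ and $x>0$,
$$\mathbb P\{|z'Bz-\mathbb Ez'Bz|>C(\|B\|_F\sqrt x+\|B\|x)\}\le2e^{-x}.$$

Fix a period set $r$. Let $\Gamma_r$ consist of the corresponding columns of $\Gamma$, let $\Sigma_r=\Gamma_r'\Gamma_r$, and let $P_i$ be the residual projection of unit $i$. The stacked residuals equal $Dz$, where
$$D=\operatorname{diag}(P_1,\dots,P_N)(U^{1/2}\otimes\Gamma_r').$$
By (S.1), $\|D\|^2\le C\omega$. Since $\langle G,Y_r\rangle=z'D'(G^\circ\otimes I)Dz/\sqrt{T_r}$, every fixed $G$ satisfies
$$\mathbb P\big\{|\langle G,Y_r-\mathbb EY_r\rangle|>C\omega(\|G\|_F\sqrt x+\|G\|x/\sqrt T)\big\}\le2e^{-x}.\tag{S.4}$$

Because $U_{ii}=1$, the block row of $D$ belonging to one unit has norm at most $C$. So each entry of $Y_r$ has bounded variance. Also, each $\|\hat\epsilon_i^{(0)}\|^2/T$ has variance $O(1/T)$ and mean in $[c,C]$. This proves the claim about $\hat\sigma^2$.

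For $i\ne j$, $\mathbb E(Y_r)_{ij}=U_{ij}\operatorname{tr}(P_iP_j\Sigma_r)/\sqrt{T_r}$. The matrix $I-P_iP_j$ has rank at most $2p$ and norm at most 2. Put $\tau_r=\operatorname{tr}(\Sigma_r)/\sqrt{TT_r}\in[c,C]$ and $V_r=Y_r-\tau_rA$. Then $|\mathbb E(V_r)_{ij}|\le C|\Delta_{ij}|/\sqrt T$. Together with (S.1) and (S.4), this gives
$$\mathbb E\langle G,V_r\rangle^2\le C\omega^2\|G\|_F^2,\qquad \mathbb E(V_r)_{ij}^2\le C,\qquad\|Y_r\|=O_P(\omega\sqrt N).\tag{S.5}$$
For the last bound, apply (S.4) with $x=3N$ and $G=vv'$, where $v$ ranges over a $1/4$-net of the unit sphere of size at most $9^N$. All claims about $\ell$ now follow, using a union bound for (a).

For $Q$, first set $\Gamma_{st}$ to zero when $|s-t|>T/6$. By Assumption 3(ii), this changes $\Gamma$ by $O(1/T)$ in Frobenius norm, so Assumption 3(i) still holds. The residual matrices have Frobenius norm $O_P(\sqrt{NT})$ and change by $O_P(\sqrt N/T)$. Hence each $Y_r$ changes by $O_P(1)$ in Frobenius norm. By (S.5), $Q(G)$ changes by $O_P(\omega)$, uniformly over $\|G\|_F=1$.

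After this truncation, $Y_1$ and $Y_2$ depend on disjoint columns of $Z$ and are independent. Under $H_0$, write $Q(G)=\langle GY_2/\sqrt N,Y_1\rangle$. Conditioning on $Y_2$ and using (S.4) and (S.5) proves (a).

For (b), take $\tau'=\tau_1\tau_2$ and expand
$$\langle G,Y_1Y_2\rangle-\tau'\langle G,A^2\rangle=\tau_2\langle GA,V_1\rangle+\tau_1\langle AG,V_2\rangle+\langle GV_2,V_1\rangle .$$
By (S.5) and independence, the $L^2$ norm of the right side is at most
$$C\omega\{\|GA\|_F+\|AG\|_F+(\mathbb E\|GV_2\|_F^2)^{1/2}\}.$$
The first two terms in braces are at most $\|A\|\le\omega\sqrt N$. Applying (S.5) to each entry of $GV_2$ bounds the third by $C\omega\sqrt N$. For $G=I/\sqrt N$, the first two equal $\kappa_4(A)$, and the third is at most $C\sqrt N$ by the entrywise bound. Division by $\sqrt N$ completes the proof. ∎

### S.2.2 Proof of Lemma S.2

We have $|u'Kv|\le\|Au\|\|Av\|/\sqrt N$ and $\|Kv\|\le\kappa_4(A)\|Av\|$. Take $u,v$ among $\mathbf 1,e_1,\dots,e_N$. Then $\kappa_0(K),\dots,\kappa_6(K)$ are bounded, in order, by
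$$\kappa_4^2,\quad\kappa_5^2,\quad\kappa_5\kappa_6,\quad\kappa_6^2,\quad\kappa_4^2,\quad\kappa_4\kappa_5,\quad\kappa_4\kappa_6,$$
all evaluated at $A$. Hölder's inequality for Schatten norms gives $\|K_{SS}\|_F\le\|A_{S\cdot}\|_4^2/\sqrt N$ and $\|K_{S\cdot}\|_4\le\kappa_4(A)\|A_{S\cdot}\|_4$. Thus $\kappa_7(K)\le\kappa_8(A)^2$ and $\kappa_8(K)\le\kappa_4(A)\kappa_8(A)$. ∎

### S.2.3 Proof of Lemma S.3

We use Rosenthal's inequality in Hilbert space (Pinelis, 1994). For independent vectors with $\|\xi_s\|\le b$ and for $q\ge2$,
$$\Big\|\sum_s\xi_s\Big\|_{L^q}\le\Big\|\sum_s\mathbb E\xi_s\Big\|+Cq\Big\{\Big(\sum_s\mathbb E\|\xi_s\|^2\Big)^{1/2}+b\Big\}.$$
Let $\sigma_1,\dots,\sigma_r$ be iid uniform on $[N]$, with $r\le3\sqrt N$, and let $|f_s|\le1$. For any scalars or vectors $h_1,\dots,h_N$, the inequality gives
$$\Big\|\sum_sf_sh_{\sigma_s}\Big\|_{L^q}\le Cq\Big\{\frac{\|\sum_ih_i\|}{N^{1/2}}+\frac{(\sum_i\|h_i\|^2)^{1/2}}{N^{1/4}}+\max_i\|h_i\|\Big\}.\tag{S.6}$$

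The maximum in $F(M^\sigma)$ is over $N^2$ Fourier coefficients. After splitting the exponentials into real and imaginary parts, each is a combination of four sums of the form
$$\Theta=\sum_{s,t\le r}f_sg_tM_{\sigma_s\sigma_t},\qquad |f_s|,|g_t|\le1,\quad r\le2k\le3\sqrt N,$$
with the $\sigma_s$ drawn without replacement. For large $N$, iid draws are distinct with probability at least $e^{-9}$. It therefore suffices to bound the tail of $\Theta$ under iid sampling. Take $q=3\log N$.

The terms with $s=t$ are handled by (S.6) with $h_i=M_{ii}$. Their sum has $L^q$ norm at most $Cq(\kappa_0+\kappa_3)$, where the seminorms are now evaluated at $M$.

The sum over $s\ne t$ is four times the average, over subsets $\mathcal I\subset[r]$, of the sums over $s\in\mathcal I$, $t\notin\mathcal I$. Fix $\mathcal I$ and put $h=\sum_{t\notin\mathcal I}g_tMe_{\sigma_t}$. The restricted sum is $\sum_{s\in\mathcal I}f_sh_{\sigma_s}$. By (S.6), its conditional $L^q$ norm given $h$ is at most
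$$Cq\{N^{-1/2}|\mathbf 1'h|+N^{-1/4}\|h\|+\|h\|_\infty\}.$$

Apply (S.6) again to the scalars $(M\mathbf 1)_j$, the vectors $Me_j$, and the scalars $M_{ij}$ with $i$ fixed. This gives
$$
\begin{aligned}
N^{-1/2}\|\mathbf 1'h\|_{L^q}&\le Cq(\kappa_1+\kappa_5+\kappa_2),\\
N^{-1/4}\|h\|_{L^q}&\le Cq(\kappa_5+\kappa_4+\kappa_6),\\
\|h_i\|_{L^q}&\le Cq(\kappa_2+\kappa_6+\kappa_3).
\end{aligned}
$$
The maximum over $i$ costs a factor $N^{1/q}\le e$. Hence $\|\Theta\|_{L^q}\le Cq^2(\kappa+\kappa_0)$. By Markov's inequality, $|\Theta|$ exceeds $e$ times this bound with probability at most $N^{-3}$. A union bound over the $4N^2$ sums finishes the proof. ∎

### S.2.4 Proof of Lemma S.4

Scale $M$ so that $\max\{\kappa^*(M),\kappa_0(M)\}=1$.

*Step 1: centre the permutation.* Let $\Pi$ have rows $e_{\pi(i)}'$, and put $R=\Pi-\mathbf 1\mathbf 1'/N$. Let $\delta$ be the diagonal of $M$, and put $D=M^\circ$ and $w=D\mathbf 1/\sqrt N$. Then $\kappa^*(D)\le2$, and
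$$\langle M,M^\pi\rangle=(\mathbf 1'\delta)^2/N+\kappa_1(D)^2+\delta'R\delta+2w'Rw+\langle D,RDR'\rangle .$$
The first two terms are bounded. Both $\delta$ and $w$ have entries bounded by 2 and norm at most $2N^{1/4}$. We use only these two properties of $w$, so it suffices to treat the last two terms.

Let $n=\lfloor N/2\rfloor$. The left factors $w$ and $D$ are bounded positive multiples of the averages of their restrictions to $\mathcal I$ and $\mathcal I\times\mathcal I$, over sets $\mathcal I$ of size $n$. We may therefore replace them by one such restriction. After renaming the units, $\mathcal I=[n]$.

*Step 2: reveal the permutation sequentially.* For $i\le n$, let $u_i$ be the uniform probability vector on the labels outside $\{\pi(1),\dots,\pi(i-1)\}$. Its entries are at most $2/N$. Put $d_i=e_{\pi(i)}-u_i$. Since $u_{i+1}=u_i-d_i/(N-i)$,
$$e_{\pi(j)}-\mathbf 1/N=d_j-\sum_iH_{ji}d_i,\qquad H_{ji}=\frac{1\{i<j\}}{N-i}.$$
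The $n\times n$ matrix $H$ has norm at most one. Its columns have $\ell_1$ norm at most one and Euclidean norm at most $\sqrt{2/N}$. The two expressions to be bounded become
$$\sum_iv_i\,d_i'w\qquad\text{and}\qquad\sum_{i,j}B_{ij}\,d_i'Dd_j,\tag{S.7}$$
where $v=(I-H)'w_{\mathcal I}$ and $B=(I-H)'D_{\mathcal I\mathcal I}(I-H)$. We have $\|v\|_\infty\le C$ and $\|v\|\le CN^{1/4}$.

Since $\|D\|\le2\sqrt N$, the rows of $H'D_{\mathcal I\mathcal I}X$ have bounded norm whenever $\|X\|\le2$. Write $B$ first as $D_{\mathcal I\mathcal I}-L-L'$, with $L=H'D_{\mathcal I\mathcal I}(I-H/2)$, and then as $D_{\mathcal I\mathcal I}(I-H)-H'D_{\mathcal I\mathcal I}(I-H)$. These two forms give, respectively,
$$\|B_{SS}\|_F\le C|S|^{1/2},\qquad\|B_{S\cdot}\|_4\le C(N|S|)^{1/4}.\tag{S.8}$$
In particular, $B$ has bounded entries, row norms at most $CN^{1/4}$ and Frobenius norm at most $C\sqrt N$. All these bounds also hold for $B^\circ$ and $D$.

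Because $D$ has zero diagonal,
$$|B_{ii}|\le C(\|De_i\|+1)/\sqrt N,\qquad|d_i'Dd_i|\le C(\|De_{\pi(i)}\|+1)/\sqrt N .$$
By Cauchy–Schwarz, the terms with $i=j$ in (S.7) sum to at most $C$.

*Step 3: split the increments.* Let $\nu_i$ be the conditional probability vector of $\pi(i)$ under $\nu$, given the past. Put $\psi(t)=t\log t-t+1$. The chain rule gives
$$\mathbb E_\nu\sum_{i\le n}\sum_lu_{il}\,\psi(\nu_{il}/u_{il})\le h,\tag{S.9}$$
where terms with $u_{il}=0$ are omitted.

Call $(i,l)$ heavy if $\nu_{il}>2u_{il}$. Let $\bar\nu_i$ be $\nu_i$ with its heavy coordinates set to zero. Let $S$ be the set of $i\le n$ for which $(i,\pi(i))$ is heavy. Write $d_i=a_i+r_i+\xi_i$, where
$$a_i=e_{\pi(i)}1\{i\in S\},\qquad r_i=\bar\nu_i-u_i,\qquad\xi_i=e_{\pi(i)}1\{i\notin S\}-\bar\nu_i .$$
The $\xi_i$ are martingale differences under $\nu$. Put $\varrho^2=\sum_i\|r_i\|^2$. We have $\psi(t)\ge ct$ for $t>2$ and $\psi(t)\ge c(t-1)^2$ for $t\le2$. So (S.9) implies
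$$\mathbb E_\nu|S|+N\,\mathbb E_\nu\varrho^2\le Ch.\tag{S.10}$$
The first expression in (S.7) therefore has expectation at most $C\,\mathbb E_\nu(|S|+\sqrt N\varrho)\le C(1+h)$.

*Step 4: bound the quadratic term.* Put $t_i=a_i+r_i$. For $i<j$,
$$d_i'Dd_j=d_i'D\xi_j+t_i'Dt_j+\xi_i'Dt_j .$$
The first term has mean zero.

For the second, $\sum_{i\ne j}B_{ij}t_i'Dt_j$ is at most
$$\|B_{SS}\|_F\|D_{\pi(S)\pi(S)}\|_F+2\|B^\circ_{S\cdot}\|_4\|D_{\pi(S)\cdot}\|_4\,\varrho+\|B^\circ\|\|D\|\varrho^2 .$$
By (S.8), this is at most $C(|S|+N\varrho^2)$. Its expectation is at most $Ch$ by (S.10).

For the third, put $g_j=\sum_{i<j}B_{ij}D\xi_i$, which is determined before step $j$. The conditional mean of $t_j$ is $\nu_j-u_j$. Young's inequality $(t-1)g\le\psi(t)+e^g-1-g$ and (S.9) give
$$\mathbb E_\nu\sum_jg_j't_j\le h+\frac2N\sum_{j,l}\mathbb E_\nu(e^{g_{jl}}-1-g_{jl}).$$

Each $g_{jl}$ is a sum of martingale differences bounded by $C$. Since $\bar\nu_i$ has entries at most $4/N$, their conditional variances sum to at most
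$$V_{jl}=4\|Be_j\|^2\|De_l\|^2/N\le C.$$
Iterated conditioning gives $\mathbb E_\nu e^{g_{jl}}\le e^{CV_{jl}}$, so $\mathbb E_\nu(e^{g_{jl}}-1-g_{jl})\le CV_{jl}$. Finally, $\sum_{j,l}V_{jl}=4\|B\|_F^2\|D\|_F^2/N\le CN$. The third term thus contributes at most $h+C$. ∎
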